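# LOCALIZATION AT AN EXPONENTIALLY SMALL PRICE: A SHARP PAC-BAYES ANALYSIS OF LOCALIZED META-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Localized meta-learning centers the Gaussian prior of each task at the class means of that task's own training sample. Its PAC-Bayes bound pays for this reuse of data with a remainder of order $\varepsilon^2\log(n/\delta)$. Here $n$ is the number of tasks, $1-\delta$ is the confidence, and $\varepsilon$ is the number of prior standard deviations by which one example can move the prior. We keep the predictor and the leading terms of that bound, and reduce this remainder to $\varepsilon e^{-\Omega(1/\varepsilon^2)}$. Random class counts add a further term that is exponentially small in the counts. We also show that the PAC-Bayes-kl bound remains valid for the localized prior after a shift by $\varepsilon$ on the probit scale. Lower bounds show that the constant in the exponent and the size of the shift are both optimal.

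## 1 INTRODUCTION

A meta learner uses a collection of observed tasks to prepare for new tasks from the same environment (Baxter, 2000). In the PAC-Bayes treatment of this problem (Pentina & Lampert, 2014; Amit & Meir, 2018), it learns a distribution over priors, and each task is charged for the divergence of its posterior from the prior. This charge is large when different tasks need very different classifiers.

Localized meta-learning (LML), introduced by Anonymous (n.d.), reduces the charge by predicting a separate prior from the sample of each task. The prior then depends on the data on which the classifier is evaluated. The main LML theorem handles the dependence by comparing the predicted prior with its expectation and adding their squared distance to the bound. Analyses through stability or max-information also add a penalty to the divergence (Rivasplata et al., 2018; Dziugaite & Roy, 2018; Lampert et al., 2026). Such a penalty is paid in full even by a classifier that makes no training errors.

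How much does localization really cost? We find that its effect on the error is almost entirely multiplicative, and that the constants already present in the LML bound can absorb it. Our contributions are: (1) a bound with the leading terms of the LML theorem and an exponentially small localization remainder, without smoothness assumptions (Theorem 1 and Corollary 1); (2) a PAC-Bayes-kl bound in which localization acts through the Gaussian trade-off curve (Theorem 2); (3) matching lower bounds for both results, which also show that adding a fixed penalty to the PAC-Bayes-kl bound cannot give these guarantees (Theorem 3). Appendix A discusses earlier work and the origin of the tools we use.

## 2 PRELIMINARIES

This section fixes the setting and recalls the bound to be improved. All maps are assumed jointly measurable.

### 2.1 LCC-Based Prior Predictor

There are $K$ classes, and a classifier $h_{\mathbf w}$ has parameters $\mathbf w=(\mathbf w[1],\dots,\mathbf w[K])\in(\mathbb R^d)^K$. Local Coordinate Coding (LCC; Yu et al., 2009), with anchors $C$ and codes $\gamma$, replaces an embedding $\phi_{\mathbf v}$ by $\bar\phi_{\mathbf v}(x)=\sum_{u\in C}\gamma_u(x)\phi_{\mathbf v}(u)$. If the sample $S$ contains $m_k$ examples of class $k$, the predicted prior is

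$$P_{\mathbf v,S}=\mathcal N(\bar\Phi_{\mathbf v}(S),\sigma^2I),\qquad \bar\Phi_{\mathbf v}(S)[k]=\frac1{m_k}\sum_{j:\,y_j=k}\bar\phi_{\mathbf v}(x_j).\tag{1}$$

An empty class receives the mean zero. Let $B_{\mathbf v}$ be the diameter of the range of $\bar\phi_{\mathbf v}$. Our upper bounds hold for any bounded embedding in place of $\bar\phi_{\mathbf v}$.

### 2.2 PAC-Bayes Localized Meta-Learning

The tasks $(D_i,m_i,S_i)$, $i=1,\dots,n$, are i.i.d. Task $i$ has $m_i$ examples, class probabilities $p_{ik}$ and class counts $m_{ik}$. Put $m_*=\min_i m_i$. We cover both sampling schemes that occur in the LML paper.

- **I.i.d. sampling:** $S_i\sim D_i^{m_i}$.
- **Fixed counts:** $m_{ik}=m_ip_{ik}$ examples are drawn independently from each class-conditional distribution. The case $m_{ik}\equiv N$ is called *$N$-shot*.

The loss $\ell$ takes values in $[0,1]$. Write $L_D(\mathbf w)$ and $\hat L_S(\mathbf w)$ for the expected and empirical loss of $h_{\mathbf w}$. A base learner, fixed in advance, maps $(\mathbf v,S)$ to a posterior $Q_{\mathbf v,S}$, which need not be Gaussian. The errors of a hyperposterior $\mathcal Q$ over $\mathbf v$ are

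$$er(\mathcal Q)=\mathbb E_{\mathbf v\sim\mathcal Q}\mathbb E_{(D,m,S)}\mathbb E_{Q_{\mathbf v,S}}L_D,\qquad \hat{er}(\mathcal Q)=\mathbb E_{\mathbf v\sim\mathcal Q}\frac1n\sum_i\mathbb E_{Q_{\mathbf v,S_i}}\hat L_{S_i}.$$

For a fixed hyperprior $\mathcal P$, the environment complexity and the task complexities are

$$H=KL(\mathcal Q\|\mathcal P),\qquad J_i=\mathbb E_{\mathbf v\sim\mathcal Q}KL(Q_{\mathbf v,S_i}\|P_{\mathbf v,S_i}).$$

We write $\mathrm{kl}$ for the Bernoulli relative entropy and $\mathrm{kl}^{-1}(q,b)=\sup\{p\in[0,1]:\mathrm{kl}(q\|p)\le b\}$.

### 2.3 The Existing Bound with Gaussian Randomization

Suppose that $\phi_{\mathbf v}$ is Lipschitz smooth with Lipschitz constant $\alpha$, the input space has diameter $R$, and the LCC approximation error is at most $O$. Let $c_j'=c_j/(1-e^{-c_j})$. Theorem 2 of Anonymous (n.d.), in the form reached in its proof (Eq. (35) there), states that with probability at least $1-\delta$,

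$$er(\mathcal Q)\le c_1'\Big[c_2'\hat{er}(\mathcal Q)+\frac{2}{(1-e^{-c_2})n}\sum_i\frac{J_i}{m_i}+\mathrm{Rem}_0\Big]+\frac{H+\log\frac2\delta}{(1-e^{-c_1})n},\tag{2}$$

where

$$\mathrm{Rem}_0=\sum_i\frac{1}{(1-e^{-c_2})nm_i}\Big[H+\log\frac{4n}\delta+\frac1{\sigma^2}\sum_k\Big(\frac{\alpha R}{\sqrt{m_{ik}}}\Big(1+\sqrt{\tfrac12\log\tfrac{4n}\delta}\Big)+O\Big)^2\Big].$$

All distributions in that theorem are Gaussian. Thus $H=\|\mathbf v^{\mathcal Q}\|^2/(2\sigma_{\mathbf v}^2)$ and $2J_i=\mathbb E_{\mathbf v}\|\mathbf w_i^Q-\bar\Phi_{\mathbf v}(S_i)\|^2/\sigma^2$. The original statement expands the latter into a squared distance between means and a variance term. For comparisons we read $O$ as a pointwise bound on $\|\phi_{\mathbf v}-\bar\phi_{\mathbf v}\|$, so that $B_{\mathbf v}\le\alpha R+2O$.

## 3 SHARP PAC-BAYES LOCALIZED META-LEARNING

### 3.1 Motivation and Overall Framework

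Let $\Psi$ be the standard normal distribution function, $\psi$ the standard normal density in any dimension, and $Z\sim\mathcal N(0,1)$. For $\rho>0$ and $\varepsilon\geq0$, define

$$T_\varepsilon(p)=\Psi(\Psi^{-1}(p)-\varepsilon),\qquad \Delta_\rho(\varepsilon)=\max_{p\in[0,1]}[\rho p-T_\varepsilon(p)]=\mathbb E\big(\rho-e^{\varepsilon Z-\varepsilon^2/2}\big)_+.$$

The convex function $T_\varepsilon$ is a reflection of the Gaussian trade-off curve (Dong et al., 2022). It is the least probability that an event of probability $p$ can have after a Gaussian is moved by $\varepsilon$ standard deviations. The function $\Delta_\rho$ is nondecreasing, and for $\rho<1$,

$$\Delta_\rho(\varepsilon)\le\min\Big\{\frac{\varepsilon^2}{4(1-\rho)},\ \varepsilon\sqrt{\frac{\rho}{2\pi}}\exp\Big(-\frac{\log^2\rho}{2\varepsilon^2}\Big)\Big\}.\tag{3}$$

These facts are checked in Appendix B.1.

In an $N$-shot task, one example moves the prior by at most $\varepsilon=B_{\mathbf v}/(N\sigma)$ standard deviations. A classifier drawn from the prior therefore satisfies $\rho\,\mathbb EL_D\le\mathbb E\hat L_S+\Delta_\rho(\varepsilon)$. This known on-average relation does not give a PAC-Bayes bound. For that we need an exponential moment, and the examples are dependent once $\mathbf w$ is given.

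We bound the moment by inserting the examples one at a time, allowing the worst loss function at each step and at each $\mathbf w$. The resulting functions of $\mathbf w$ need not be Gaussian mixtures. They do retain a convexity property, and this property is enough to control the effect of the next example.

### 3.2 Exponential Moments of the Prior Predictor

**Definition 1.** ***(Semi-Log-Convexity.)*** *Let $\mathcal C$ be the set of bounded integrable functions $f:\mathbb R^d\to(0,\infty)$ for which $\log f(w)+\|w\|^2/2$ is convex.*

**Lemma 1.** *(Shift Comparison) For every $f\in\mathcal C$, $u\in\mathbb R^d$ and $\rho>0$,*

$$\int(\rho f(w)-f(w-u))_+\,dw\le\Delta_\rho(\|u\|)\int f.$$

The proof is in Appendix B.2. Next consider a single class, with i.i.d. inputs $x_1,\dots,x_N$ and a bounded embedding $\xi$ into $\mathbb R^d$. For $a\in[0,1)$ and $\theta\ge0$, define

$$\mathcal S(a,\theta)=\int\sup_{g:\mathcal X\to[0,1]}e^{N\theta\,\mathbb Eg(x_1)}\,\mathbb E\Big[\psi\Big(w-\sum_{j=1}^N\xi(x_j)\Big)\prod_{j=1}^N(1-ag(x_j))\Big]dw.$$

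The supremum is inside the integral, so the loss may depend on $w$ in any way.

**Lemma 2.** *(Price of One Class)*

*(i) If the range of $\xi$ has diameter at most $\varepsilon$ and $0<\rho\le1$, then*
$$\log\mathcal S(a,\rho a)\le2Na\Delta_\rho(\varepsilon).$$

*(ii) If the range of $\xi$ lies in a ball of radius $\varepsilon$, then for all $\rho,t>0$,*
$$\log\mathcal S(a,t\rho a)\le N\big(t-1-\log t+ta\Delta_\rho(\varepsilon)\big)+\log(e\sqrt N).$$

*(iii) If, in case (i), the range lies in an affine space of dimension at most $d_0$, where $d_0\ge1$, then*
$$\log\mathcal S(a,\rho a)\le\tfrac{d_0}2\log(e+eN^2\varepsilon^2/d_0).$$

The proof is in Appendix B.3. Parts (i) and (ii) are the core of our analysis, while (iii) is a routine volume estimate.

We will apply Lemma 2 conditionally on the labels. Under i.i.d. sampling, we must then account for underrepresented classes. Fix $\kappa\in(0,1)$ and put

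$$\Lambda=\frac1{n\log(1/\kappa)}\Big[\sum_{i,k}\frac2{m_i}e^{-(1-\kappa)^2m_{ik}/2}+\frac3{m_*}\log\frac4\delta\Big].$$

**For fixed counts, set $\kappa=1$ and $\Lambda=0$ instead.**

**Lemma 3.** *(Class Frequencies) With probability at least $1-\delta/4$,*
$$\frac1n\sum_{i,k}\Big(\kappa p_{ik}-\frac{m_{ik}}{m_i}\Big)_+\le\Lambda.$$

The proof is in Appendix B.4.

### 3.3 Localized Meta-Learning Bounds with Gaussian Randomization

**Theorem 1.** *Fix $c_1,c>0$, $\rho\in(0,1]$ and $\delta\in(0,1)$, and let $a=1-e^{-c}$. Under either sampling scheme, with probability at least $1-\delta$, every hyperposterior $\mathcal Q$ satisfies*

$$er(\mathcal Q)\le\frac{c_1'}\kappa(U+\Lambda)+\frac{H+\log\frac2\delta}{(1-e^{-c_1})n},$$

*where*

$$U=\frac1{\rho a}\Big[c\,\hat{er}(\mathcal Q)+\frac1n\sum_i\frac{J_i}{m_i}+\frac{H+\log\frac4\delta}{nm_*}\Big]+\underbrace{\frac2{\rho n}\sum_{i,k:\,m_{ik}>0}\frac{m_{ik}}{m_i}\,\mathbb E_{\mathbf v\sim\mathcal Q}\Delta_\rho\Big(\frac{B_{\mathbf v}}{m_{ik}\sigma}\Big)}_{\text{localization remainder}}.\tag{4}$$

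*For an LCC embedding, each quantity $2m_{ik}\Delta_\rho(B_{\mathbf v}/(m_{ik}\sigma))$ may be replaced by its minimum with $\frac{|C|}{2a}\log\big(e+\frac{eB_{\mathbf v}^2}{|C|\sigma^2}\big)$.*

The proof is in Appendix B.5. A suitable choice of parameters reproduces the leading terms of (2) exactly.

**Corollary 1.** *Suppose that $B_{\mathbf v}\le B$ for all $\mathbf v$.*

*(i) For $N$-shot tasks, put $m=KN$, $\varepsilon=B/(N\sigma)$ and $\rho=(1+e^{-c_2/2})/2$. Then (2) holds with $\mathrm{Rem}_0$ replaced by*

$$\mathrm{Rem}_1=\frac{2(H+\log\frac4\delta)}{(1-e^{-c_2})nm}+\frac2\rho\Delta_\rho(\varepsilon),\qquad\text{where}\quad\frac2\rho\Delta_\rho(\varepsilon)\le2\varepsilon\exp\Big(-\frac{\log^2\rho}{2\varepsilon^2}\Big).$$

*If $B=\alpha R+2O$, $n\ge2$ and $N\ge8$, then $\mathrm{Rem}_1\le\mathrm{Rem}_0$ for all values of the other parameters.*

*(ii) Under i.i.d. sampling, (2) holds with $\mathrm{Rem}_0$ replaced by*

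$$A\,\frac{H+\log\frac4\delta}{nm_*}+\frac An\sum_{i,k}\frac1{m_i}\Big[\frac B\sigma\exp\Big(-\frac{m_{ik}^2\sigma^2}{AB^2}\Big)+\exp\Big(-\frac{m_{ik}}A\Big)\Big],$$

*where $A$ depends only on $c_2$.*

The proof is also in Appendix B.5. The part of the remainder that persists as $n\to\infty$ now decays exponentially in the class counts. In contrast, $\mathrm{Rem}_0$ decays polynomially in the counts and diverges with $n$.

For a numerical comparison, take $c_2=1$, $n=100$, $\delta=0.1$ and $O=0$ in the $N$-shot setting. At $\varepsilon=0.05$, the localization term of $\mathrm{Rem}_0$ exceeds $0.036$, while that of $\mathrm{Rem}_1$ is below $4\cdot10^{-6}$. At $\varepsilon=0.3$, the two terms are about $1.3$ and $0.09$.

Our second bound describes the effect of localization for every $\varepsilon$, small or large.

**Theorem 2.** *Let all tasks have size $m$, and let $M=nm\ge2$. Suppose that the range of each $\bar\phi_{\mathbf v}$ lies in a ball of radius $r>0$. Put $\varepsilon=r/(N_*\sigma)$, where $N_*$ is the smallest nonzero class count. Under either sampling scheme, with probability at least $1-\delta$, every $\mathcal Q$ satisfies*

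$$er(\mathcal Q)\le\mathrm{kl}^{-1}\Big(\min\Big\{1,\frac{V+\Lambda}\kappa\Big\},\ \frac{H+\log\frac{2(n+1)}\delta}n\Big),$$

*where*

$$V=\Psi\Big(\Psi^{-1}\big(\mathrm{kl}^{-1}(\hat{er}(\mathcal Q),b)\big)+\varepsilon\Big),\qquad b=\frac{\sum_iJ_i+H+nK\log(e\sqrt m)+\log\frac{4M^2}\delta}{M-1}.$$

The proof is in Appendix B.6. For $N$-shot tasks, omitting the terms that vanish as $n,N\to\infty$ with $K$ and $H$ fixed leaves the bound

$$\Psi\Big(\Psi^{-1}\Big(\mathrm{kl}^{-1}\Big(\hat{er}(\mathcal Q),\frac1{nm}\sum_iJ_i\Big)\Big)+\varepsilon\Big).\tag{5}$$

This is the PAC-Bayes-kl bound for a data-free prior, shifted by $\varepsilon$ on the probit scale.

The same proof covers a single task, by treating its $m\ge2$ i.i.d. labeled examples $z_j$ as one block. Let $P_S=\mathcal N(\frac1m\sum_j\phi(z_j),\sigma^2I)$ with $\|\phi\|\le r$. With probability at least $1-\delta$, all posteriors $Q$ satisfy

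$$T_{r/(m\sigma)}(\mathbb E_QL_D)\le\mathrm{kl}^{-1}\Big(\mathbb E_Q\hat L_S,\ \frac{KL(Q\|P_S)+\log(em^{5/2}/\delta)}{m-1}\Big).$$

### 3.4 Consequence for the Learning Algorithm

Theorem 1 is uniform in $\mathcal Q$, so its right-hand side may be minimized. Under a common diameter bound, the objective is a linear combination of the empirical error, $H$ and the $J_i/m_i$, just as in the LML algorithm. The stronger guarantee therefore requires no change to the predictor and no held-out examples. Without a common diameter bound, the last term of (4) acts as a regularizer on the spread of the embedding.

## 4 TIGHTNESS

The following instances have $N$-shot tasks, any $K\ge2$, the zero-one loss, an LCC predictor without approximation error, and $H=0$.

**Theorem 3.**

*(i) (The shift is optimal.) Fix $n,N\ge1$, $\sigma,\varepsilon,\eta>0$, $p\in(0,1)$ and $q\in[0,p]$. There is an instance with $r=\varepsilon N\sigma$ such that*
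$$er(\mathcal Q)\ge\Psi(\Psi^{-1}(p)+\varepsilon)-\eta,$$
*while, with probability at least $1-\eta$, $\hat{er}(\mathcal Q)=q$ and $J_i/m=\mathrm{kl}(q\|p)$ for every $i$.*

*(ii) (The exponent is optimal.) Fix $B,\sigma,c>0$ and $\rho\in(0,1)$. Let $\mathrm{Rem}_N^*$ be the infimum of the constants that can replace the localization remainder in Theorem 1 for all $n,c_1,\delta$ and all $N$-shot instances with $B_{\mathbf v}\le B$. Then*

$$\lim_{N\to\infty}\frac{\log \mathrm{Rem}_N^*}{N^2}=-\frac{\sigma^2\log^2\rho}{2B^2}.$$

*The lower bound already holds for $d=1$.*

The proof is in Appendix B.7.

**Comparison with additive penalties.** Part (i) shows that no bound depending only on the quantities in (5) can improve on (5). It also limits every dimension-free bound of the form

$$\mathrm{kl}(\hat{er}\,\|\,er)\le\text{const}\cdot\frac{\sum_iJ_i}{nm}+\Pi(\varepsilon)+o(1).$$

Taking $q=p=\Psi(-\varepsilon/2)$ and using Pinsker's inequality forces $\Pi(\varepsilon)\ge2(2\Psi(\varepsilon/2)-1)^2$, which is asymptotic to $\varepsilon^2/\pi$ for small $\varepsilon$. Such a bound cannot certify an error below $1-e^{-\Pi(\varepsilon)}$, even with no training errors and arbitrarily large samples. In Theorem 2, if $\varepsilon$, $K$ and $\delta$ are fixed, the complexities are bounded and $\hat{er}=O(1/m)$, then $V\le m^{-1+o(1)}$. This follows from $T_\varepsilon^{-1}(u)=u^{1-o(1)}$ as $u\to0$.

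**Scope.** Part (i) uses many anchors, so it does not exclude better bounds that depend on the dimension. Both parts allow arbitrary posteriors, as our upper bounds do. With Gaussian posteriors, the constructions still give (i) for $q=p$ and an exponent of order $N^2$ in (ii). We do not claim that the term $\Lambda$ is optimal.

## 5 CONCLUSION

Centering a Gaussian prior at the empirical class means costs a probit shift of the PAC-Bayes-kl bound. In Catoni's form, this cost becomes a multiplicative factor and an exponentially small remainder. The shift and the exponent are both optimal. Our argument uses that the predictor is a sum over examples once the labels are fixed. Predictors with interactions between examples, such as set transformers, are not covered.

## REFERENCES

R. Amit and R. Meir. Meta-learning by adjusting priors based on extended PAC-Bayes theory. *ICML*, 2018.

Anonymous. Localized meta-learning: A PAC-Bayes analysis for meta-learning beyond global prior. Manuscript under double-blind review, n.d.

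P. Awasthi, S. Kale, S. Karp, and M. Mohri. PAC-Bayes learning bounds for sample-dependent priors. *NeurIPS*, 2020.

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. *ICML*, 2018.

J. Baxter. A model of inductive bias learning. *JAIR*, 12, 2000.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *JRSS B*, 84, 2022.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

G. K. Dziugaite and D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. *NeurIPS*, 2018.

R. Eldan and J. R. Lee. Regularization under diffusion and anticoncentration of the information content. *Duke Math. J.*, 167, 2018.

J. Guan and Z. Lu. Fast-rate PAC-Bayesian generalization bounds for meta-learning. *ICML*, 2022.

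K. Joag-Dev and F. Proschan. Negative association of random variables, with applications. *Ann. Statist.*, 11, 1983.

B. Kulynych and S. Asoodeh. Integral probability boundaries. arXiv:2610.38036, 2026.

C. H. Lampert, M. Cairney-Leeming, and H. Zakerinia. From privacy to generalization: Linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.

S. Mahloujifar, L. Melis, and K. Chaudhuri. Auditing $f$-differential privacy in one run. arXiv:2410.22235, 2024.

A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

E. Parrado-Hernández, A. Ambroladze, J. Shawe-Taylor, and S. Sun. PAC-Bayes bounds with data dependent priors. *JMLR*, 13, 2012.

A. Pentina and C. H. Lampert. A PAC-Bayesian bound for lifelong learning. *ICML*, 2014.

O. Rivasplata, E. Parrado-Hernández, J. Shawe-Taylor, S. Sun, and C. Szepesvári. PAC-Bayes bounds for stable algorithms with instance-dependent priors. *NeurIPS*, 2018.

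O. Rivasplata, I. Kuzborskij, C. Szepesvári, and J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. *NeurIPS*, 2020.

Y. M. Shtarkov. Universal sequential coding of single messages. *Probl. Inf. Transm.*, 23, 1987.

C. Stein. *Approximate Computation of Expectations*. IMS, 1986.

T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. *NeurIPS*, 2023.

K. Yu, T. Zhang, and Y. Gong. Nonlinear learning using local coordinate coding. *NeurIPS*, 2009.

H. Zakerinia, A. Behjati, and C. H. Lampert. More flexible PAC-Bayesian meta-learning by learning learning algorithms. *ICML*, 2024.

H. Zakerinia and C. H. Lampert. Fast rate bounds for multi-task and meta-learning with different sample sizes. *NeurIPS*, 2025.

---

# Supplementary Materials

Appendix A reviews related work. Appendix B states the standard tools and then proves the lemmas and theorems in order.

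## A RELATED WORK

**Meta-Learning.** The setting and the predictor are those of Anonymous (n.d.). Guan & Lu (2022), Zakerinia et al. (2024) and Zakerinia & Lampert (2025) sharpen the bounds for shared priors, using one change of measure for all observed tasks. We borrow that device. It accounts for the replacement of $H/m$ by $H/(nm)$ and for the disappearance of the union bound over tasks. Those bounds do not measure task complexity from a prior centered at each task's own sample means.

**Localized PAC-Bayes Learning.** Comparing an empirical center with its expectation is the method of Parrado-Hernández et al. (2012) and Rivasplata et al. (2018). For a center with sensitivity $\varepsilon\sigma$, the latter obtain the penalty $\frac{\varepsilon^2}2\big(1+\sqrt{\frac12\log\frac1\delta}\big)^2$ in the PAC-Bayes-kl bound. Dziugaite & Roy (2018) and Lampert et al. (2026) use the max-information of private priors, and Awasthi et al. (2020) use covers and sensitivity conditions. These works treat other, often broader, families of priors. Section 4 shows that tuning a fixed additive penalty cannot recover our results for the prior (1). The reduction of a bound with a data-dependent prior to an exponential moment is stated in general by Rivasplata et al. (2020). Our contribution is the estimate of that moment.

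**Privacy and Gaussian Comparison.** The functions $T_\varepsilon$ and $\Delta_\rho$ are reparameterizations of the privacy curves of Dong et al. (2022) and Balle & Wang (2018). Multiplicative generalization under pure differential privacy goes back to Dwork et al. (2015), but Gaussian priors do not satisfy pure privacy. On-average generalization through trade-off curves is known; see Kulynych & Asoodeh (2026, Appendix B.3) and the work cited there. It concerns the private output itself, which is the case $Q=P$ here. Related tail bounds arise in one-run privacy auditing (Steinke et al., 2023; Mahloujifar et al., 2024), and Theorem 3(i) adapts the orthogonal examples used in that literature.

The quantity $\mathcal S$ is a penalized form of the integral of Shtarkov (1987). Semi-log-convexity as a substitute for Gaussian smoothing appears in Eldan & Lee (2018). Lemma 1 is a short application of Stein's method (Stein, 1986), and we claim no priority for it.

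## B THEORETICAL RESULTS

### B.1 Standard Tools

**Change of measure.** For probability measures $P,Q$ and a function $F$ bounded below, $\mathbb E_QF\le KL(Q\|P)+\log\mathbb E_Pe^F$. For bounded $F$, equality holds when $dQ\propto e^FdP$.

**PAC-Bayes bounds.** Consider $n$ i.i.d. observations, a $[0,1]$-valued loss and a data-free prior. Let a posterior have expected loss $p$, empirical loss $q$ and divergence $H$ from the prior. Each of the following inequalities holds for all posteriors with probability at least $1-\delta/2$ (Catoni, 2007; Maurer, 2004):

$$p\le c_1'q+\frac{H+\log\frac2\delta}{(1-e^{-c_1})n},\qquad\mathrm{kl}(q\|p)\le\frac{H+\log\frac{2(n+1)}\delta}n.\tag{6}$$

**Negative association.** If $(m_k)$ is multinomial and the functions $f_k\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod_kf_k(m_k)\le\prod_k\mathbb Ef_k(m_k)$ (Joag-Dev & Proschan, 1983).

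**Properties of $T_\varepsilon$ and $\Delta_\rho$.** Let $G=e^{\varepsilon Z-\varepsilon^2/2}$. Then $T_\varepsilon(p)=\mathbb E[G\,\mathbf 1\{Z\le\Psi^{-1}(p)\}]$. This gives the second formula for $\Delta_\rho$. It also gives $T_\varepsilon'(p)=e^{\varepsilon\Psi^{-1}(p)-\varepsilon^2/2}$, so $T_\varepsilon$ is convex. Since $T_\varepsilon$ decreases with $\varepsilon$, the function $\Delta_\rho$ is nondecreasing.

For $\rho<1$,

$$(\rho-G)_+\le\frac{(1-G)_+^2}{4(1-\rho)}\le\frac{G-1-\log G}{2(1-\rho)}.$$

Taking expectations gives the first bound in (3). With $u=\log(1/\rho)$, we have

$$\Delta_\rho(\varepsilon)=\rho\Psi\Big(\frac\varepsilon2-\frac u\varepsilon\Big)-\Psi\Big(-\frac\varepsilon2-\frac u\varepsilon\Big),\qquad \Delta_\rho'(\varepsilon)=\psi\Big(\frac u\varepsilon+\frac\varepsilon2\Big)\le\sqrt{\frac\rho{2\pi}}\,e^{-u^2/(2\varepsilon^2)}.$$

The last expression increases with $\varepsilon$, and $\Delta_\rho(0)=0$. Integration gives the second bound.

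### B.2 Proof of Lemma 1

Convexity of $\log f+\|\cdot\|^2/2$ is preserved by translations, by finite-valued pointwise suprema and, by Hölder's inequality, by finite-valued positive mixtures.

Put $\varepsilon=\|u\|$. By Fubini's theorem on lines parallel to $u$, it suffices to treat $d=1$ and $u=\varepsilon$. Convolution with a Gaussian preserves $\mathcal C$, and the convolutions converge to $f$ in $L^1$ as the variance tends to zero. We may therefore assume that $f$ is smooth, $f'$ is integrable and $\int f=1$. Then $f$ vanishes at $\pm\infty$, and $Y=f'/f$ satisfies $Y'\ge-1$.

**First step.** We compare $Y$ with a standard normal variable. For $s\in\mathbb R$, let

$$\chi(y)=\int_0^1\Psi\Big(\frac{\lambda y-s}{\sqrt{1-\lambda^2}}\Big)d\lambda.$$

This function is continuously differentiable, nondecreasing and $[0,1]$-valued. With $z_\lambda=(\lambda y-s)/\sqrt{1-\lambda^2}$,

$$\frac d{d\lambda}\mathbb E\big(\lambda y+\sqrt{1-\lambda^2}Z-s\big)_+=y\Psi(z_\lambda)-\frac\lambda{\sqrt{1-\lambda^2}}\psi(z_\lambda).$$

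Integrating over $\lambda$ gives $y\chi(y)-\chi'(y)=(y-s)_+-\mathbb E(Z-s)_+$. Consequently,

$$(f\chi(Y))'=f\big(Y\chi(Y)+\chi'(Y)Y'\big)\ge f\big((Y-s)_+-\mathbb E(Z-s)_+\big).$$

Integration over the line yields $\int(f'-sf)_+\le\mathbb E(Z-s)_+$.

**Second step.** Let $E$ be a Borel set with $p=\int_Ef\in(0,1)$, and take $s=-\Psi^{-1}(p)$. Since $\mathbb E(Z-s)_+=\psi(s)-sp$,

$$\int_Ef'\le sp+\int(f'-sf)_+\le\psi(\Psi^{-1}(p)).$$

Apply this to the translates of $E$. The function $p(t)=\int_Ef(x+t)\,dx$ is continuously differentiable, stays in $(0,1)$ because $f>0$, and satisfies $(\Psi^{-1}\circ p)'\le1$. Hence $p(-\varepsilon)\ge T_\varepsilon(p(0))$, and

$$\int_E(\rho f(x)-f(x-\varepsilon))\,dx\le\rho p(0)-T_\varepsilon(p(0))\le\Delta_\rho(\varepsilon).$$

The same inequality is immediate if $E$ or its complement is null. Taking $E=\{\rho f>f(\cdot-\varepsilon)\}$ proves the lemma. ∎

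### B.3 Proof of Lemma 2

Let $x,x'$ be independent copies of $x_1$, and abbreviate $\mathbb Eg(x)$ to $\mathbb Eg$. For $h\in(0,1]$, define

$$\mathcal M_{h,g}f(w)=e^{h\rho a\mathbb Eg}\Big((1-h)f(w)+h\,\mathbb E\big[(1-ag(x))f(w-\xi(x))\big]\Big),\qquad \mathcal M_hf=\sup_g\mathcal M_{h,g}f.$$

Put $\bar f(w)=\mathbb Ef(w-\xi(x))$, so that $\int\bar f=\int f$. For $f\in\mathcal C$ we have $0<\mathcal M_hf\le e^\rho(f+\bar f)$. The closure properties noted in B.2 therefore show that $\mathcal M_h$ maps $\mathcal C$ into itself. They also show that the integrand defining $\mathcal S$ is continuous.

The operators are monotone, so $\mathcal M_{h,g}^{\,l}\psi\le\mathcal M_h^{\,l}\psi$ for every $g$ and every integer $l\ge N$. Expand $\mathcal M_{h,g}^{\,l}$ by the binomial theorem and keep only the term containing $N$ examples. Taking the supremum over $g$ and integrating gives

$$\Pr\{\mathrm{Bin}(l,h)=N\}\ \mathcal S\Big(a,\frac{lh}N\rho a\Big)\le\int\mathcal M_h^{\,l}\psi.\tag{7}$$

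**Part (i).** Take $h=1$ and $l=N$. Fix $f\in\mathcal C$, $w$ and $g$, and put

$$y=\rho\,\mathbb Eg-\frac{\mathbb E[g(x)f(w-\xi(x))]}{\bar f(w)}\le1.$$

Using $1-z\le e^{-z}$, and then $e^z\le1+2z_+$ for $z\le1$, we obtain

$$\mathcal M_{1,g}f(w)\le\bar f(w)e^{ay}\le\bar f(w)(1+2ay_+).$$

By independence, $\bar f(w)y=\mathbb E\big[g(x)\big(\rho f(w-\xi(x'))-f(w-\xi(x))\big)\big]$. Since $0\le g\le1$,

$$\mathcal M_1f(w)\le\bar f(w)+2a\,\mathbb E\big(\rho f(w-\xi(x'))-f(w-\xi(x))\big)_+.$$

Lemma 1 now gives $\int\mathcal M_1f\le(1+2a\Delta_\rho(\varepsilon))\int f$. Iterate this $N$ times, starting from $\psi\in\mathcal C$, and use (7).

**Part (ii).** Translating $\xi$ does not change $\mathcal S$, so assume $\|\xi\|\le\varepsilon$. Take $h=tN/l$, with $l$ large enough that $h\le1$ and $h\rho\le1$. Put $F=(1-h)f+h\bar f$ and $y=h\rho a\mathbb Eg\in[0,h\rho]$. Using $e^y\le1+y+y^2$ and $F\le f+h\bar f$,

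$$\begin{aligned}\mathcal M_{h,g}f&=e^y\big(F-ha\,\mathbb E[g(x)f(\cdot-\xi(x))]\big)\\&\le F-ha\,\mathbb E[g(x)f(\cdot-\xi(x))]+y(f+h\bar f)+y^2F\\&\le F+ha\,\mathbb E\big(\rho f-f(\cdot-\xi(x))\big)_++h^2(\rho\bar f+\rho^2F).\end{aligned}$$

The last line does not depend on $g$. By Lemma 1,

$$\int\mathcal M_hf\le\big(1+ha\Delta_\rho(\varepsilon)+h^2(\rho+\rho^2)\big)\int f.$$

Iterate $l$ times and let $l\to\infty$ in (7). The binomial probability converges to a Poisson probability, so

$$e^{-tN}\frac{(tN)^N}{N!}\,\mathcal S(a,t\rho a)\le e^{tNa\Delta_\rho(\varepsilon)}.$$

The claim follows from $N!\le e\sqrt N(N/e)^N$.

**Part (iii).** Translate $\xi$ so that its range contains zero. Since $e^{N\rho a\mathbb Eg}(1-a\mathbb Eg)^N\le1$, the integrand of $\mathcal S$ is at most $\sup_u\psi(w-u)$. Here $u$ ranges over the ball of radius $N\varepsilon$ in a subspace of dimension at most $d_0$. The orthogonal directions integrate to one. Within the subspace, for any $s>0$,

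$$\|w-u\|^2\ge\frac{\|w\|^2}{1+s}-\frac{\|u\|^2}s.$$

Thus $\mathcal S\le(1+s)^{d_0/2}e^{N^2\varepsilon^2/(2s)}$. Take $s=N^2\varepsilon^2/d_0$, or let $s\to0$ if $\varepsilon=0$. ∎

### B.4 Proof of Lemma 3

For fixed counts, both sides are zero. For i.i.d. sampling, condition on all $(D_i,m_i)$ and first consider one task. Let $u=\log(1/\kappa)$ and $s=\kappa(1+u)$. Then $u\kappa\le1-\kappa$ and

$$1-s=\int_\kappa^1\log(1/y)\,dy\ge(1-\kappa)^2/2.$$

The function $p\mapsto e^{u\kappa p}(1-(1-\kappa)p)$ is concave on $[0,1]$, because $u\kappa\le2(1-\kappa)$. It therefore lies below its tangent at zero, which is $1-(1-s)p$. Raising this inequality to the power $m$ gives

$$\mathbb Ee^{u(\kappa mp_k-m_k)}\le\mathbb Es^{m_k}.$$

Put $X=u\sum_k(\kappa mp_k-m_k)_+$, $Y=\sum_ks^{m_k}$ and $\mu=\mathbb EY$. Negative association and $e^{z_+}\le1+e^z$ give $\mathbb Ee^X\le e^\mu$. Negative association and $e^{-z}\le1-z/2$ on $[0,1]$ give $\mathbb Ee^{-Y}\le e^{-\mu/2}$. By Hölder's inequality, $\mathbb Ee^{(X-2Y)/3}\le1$.

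Since $m_*/m_i\le1$, Jensen's inequality and independence across tasks yield

$$\mathbb E\exp\Big(\sum_i\frac{m_*}{3m_i}(X_i-2Y_i)\Big)\le1.$$

Apply Markov's inequality and use $s\le e^{-(1-\kappa)^2/2}$. ∎

### B.5 Proofs of Theorem 1 and Corollary 1

Let $L_{ik}(\mathbf w)$ be the expected loss on class $k$ of task $i$, and put $\tilde L_i=\sum_k(m_{ik}/m_i)L_{ik}$. Define $\widetilde{er}(\mathcal Q)$ and $\overline{er}(\mathcal Q)$ like $\hat{er}(\mathcal Q)$, with $\hat L_{S_i}$ replaced by $\tilde L_i$ and $L_{D_i}$ respectively.

**First step.** We bound the error within the observed tasks. Condition on all $D_i$, $m_i$ and labels, and fix $\mathbf v$. Under either sampling scheme the inputs are now independent, and they are identically distributed within each class of each task. Let $\mathcal S_{ik}$ be the integral of Lemma 2 for class $k$ of task $i$, with $N=m_{ik}$ and $\xi=\bar\phi_{\mathbf v}/(m_{ik}\sigma)$. For an empty class, put $\mathcal S_{ik}=1$. Then

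$$\mathbb E_{S_i}\mathbb E_{\mathbf w\sim P_{\mathbf v,S_i}}\Big[e^{\theta m_i\tilde L_i(\mathbf w)}\prod_j\big(1-a\ell(h_{\mathbf w}(x_{ij}),y_{ij})\big)\Big]\le\prod_k\mathcal S_{ik}(a,\theta).\tag{8}$$

To see this, write the left side as an integral over $\mathbf w/\sigma$. For fixed $\mathbf w$, the expectation over the sample factorizes over classes. The choice $g(x)=\ell(h_{\mathbf w}(x),k)$ shows that the $k$-th factor is at most the integrand of $\mathcal S_{ik}$ at $\mathbf w[k]/\sigma$. These upper bounds depend on separate blocks of $\mathbf w$, so their integral factorizes.

Define

$$F_i(\mathbf v,\mathbf w)=m_i\big(\rho a\tilde L_i(\mathbf w)-c\hat L_{S_i}(\mathbf w)\big)-2a\sum_{k:\,m_{ik}>0}m_{ik}\Delta_\rho\Big(\frac{B_{\mathbf v}}{m_{ik}\sigma}\Big),$$

and let $Z_i(\mathbf v)=\mathbb E_{P_{\mathbf v,S_i}}e^{F_i}$. Convexity gives $e^{-c\ell}\le1-a\ell$. Thus (8) and Lemma 2(i) imply $\mathbb EZ_i(\mathbf v)\le1$.

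With $t_i=m_*/m_i\le1$, Jensen's inequality and independence give $\mathbb E\,\mathbb E_{\mathbf v\sim\mathcal P}\prod_iZ_i(\mathbf v)^{t_i}\le1$. By Markov's inequality and change of measure, with probability at least $1-\delta/4$, all $\mathcal Q$ satisfy

$$\sum_it_i\,\mathbb E_{\mathbf v\sim\mathcal Q}\log Z_i(\mathbf v)\le H+\log\frac4\delta.$$

A second change of measure gives $\log Z_i(\mathbf v)\ge\mathbb E_{Q_{\mathbf v,S_i}}F_i-KL(Q_{\mathbf v,S_i}\|P_{\mathbf v,S_i})$. Substituting and dividing by $\rho anm_*$ yields $\widetilde{er}(\mathcal Q)\le U$. This holds conditionally, and hence unconditionally, with probability at least $1-\delta/4$.

For the last assertion of the theorem, define $F_i$ using the smaller of the bounds (i) and (iii) of Lemma 2 for each class, with $d_0=|C|$.

**Second step.** We pass to new tasks. Since $0\le L_{ik}\le1$,

$$\kappa L_{D_i}\le\tilde L_i+\sum_k(\kappa p_{ik}-m_{ik}/m_i)_+.$$

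On the event of Lemma 3, all $\mathcal Q$ therefore satisfy

$$\overline{er}(\mathcal Q)\le(\widetilde{er}(\mathcal Q)+\Lambda)/\kappa.\tag{9}$$

Apply the first bound in (6) to the i.i.d. tasks, with hypothesis $\mathbf v$ and loss $\mathbb E_{Q_{\mathbf v,S}}L_D$. The expected and empirical losses are $er(\mathcal Q)$ and $\overline{er}(\mathcal Q)$. A union bound over the three events proves Theorem 1. ∎

**Proof of Corollary 1.** Choose $c=c_2/2$ and $\rho\kappa=(1+e^{-c_2/2})/2$. Then $\rho\kappa a=(1-e^{-c_2})/2$, so the coefficients of $\hat{er}$ and $J_i$ agree with those in (2).

For (i), take $\kappa=1$. The formula for $\mathrm{Rem}_1$ follows, and its exponential bound follows from (3) and $\rho\ge1/2$. When $n\ge2$, the first term of $\mathrm{Rem}_1$ is at most the contribution of $H+\log(4n/\delta)$ to $\mathrm{Rem}_0$. Since $4\rho(1-\rho)=1-e^{-c_2}$, the first bound in (3) gives

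$$\frac2\rho\Delta_\rho(\varepsilon)\le\frac{2\varepsilon^2}{1-e^{-c_2}}=\frac1{(1-e^{-c_2})N\sigma^2}\Big(\frac{\sqrt2\,\alpha R}{\sqrt N}+\sqrt{\frac8N}\,O\Big)^2.$$

This is at most the rest of $\mathrm{Rem}_0$, because $N\ge8$ and $\sqrt2\le1+\sqrt{\frac12\log4}$.

For (ii), take $\rho=\kappa$, and substitute the second bound in (3) and the definition of $\Lambda$. ∎

### B.6 Proof of Theorem 2

Condition as in B.5, which also fixes $\varepsilon$. Define

$$I(q,L)=\sup_{0\le a<1}\big[q\log(1-a)-\log(1-aT_\varepsilon(L))\big].$$

This equals $\mathrm{kl}(q\|T_\varepsilon(L))$ if $q<T_\varepsilon(L)$, and zero otherwise. It is jointly convex, because $T_\varepsilon$ is convex and $z\mapsto-\log(1-az)$ is convex and nondecreasing.

**First step.** We bound an exponential moment of $I$. Fix $\mathbf v$, draw the samples, and draw $\mathbf w_i\sim P_{\mathbf v,S_i}$ independently. Put $\tilde L=\frac1n\sum_i\tilde L_i(\mathbf w_i)$ and $\hat L=\frac1n\sum_i\hat L_{S_i}(\mathbf w_i)$. Given these variables, draw $M$ independent Bernoulli variables whose means are the $M$ training losses, and let $\hat q$ be their average.

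With $\Gamma=(e\sqrt m)^{nK}$, inequality (8) and Lemma 2(ii) give, for all $a\in[0,1)$ and $\rho,t>0$,

$$\mathbb E\big[e^{Mt\rho a\tilde L}(1-a)^{M\hat q}\big]\le\Gamma\exp\big(M(t-1-\log t+ta\Delta_\rho(\varepsilon))\big).\tag{10}$$

Fix $z>0$ and $q\in\{0,\frac1M,\dots,\frac{M-1}M\}$. There is a unique $L_0\in(0,1)$ with $I(q,L_0)=z$, and $I(q,L)\ge z$ holds exactly when $L\ge L_0$. Choose

$$T_0=T_\varepsilon(L_0),\qquad\rho=T_\varepsilon'(L_0),\qquad t=\frac1{1-aT_0}.$$

Convexity gives $\Delta_\rho(\varepsilon)=\rho L_0-T_0$, and $t-1-taT_0=0$. Markov's inequality applied to (10) yields

$$\Pr\{\hat q=q,\ \tilde L\ge L_0\}\le\Gamma(1-a)^{-Mq}(1-aT_0)^M.$$

The infimum of the right side over $a$ is $\Gamma e^{-Mz}$. Since $I(1,\cdot)=0$, summing over $q$ gives $\Pr\{I(\hat q,\tilde L)\ge z\}\le M\Gamma e^{-Mz}$. The conditional mean of $\hat q$ is $\hat L$. By Jensen's inequality and integration of the tail,

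$$\mathbb Ee^{(M-1)I(\hat L,\tilde L)}\le\mathbb Ee^{(M-1)I(\hat q,\tilde L)}\le1+(M-1)M\Gamma\le M^2\Gamma.$$

**Second step.** Integrate over $\mathbf v\sim\mathcal P$ and apply Markov's inequality over the samples. Change measure from $\mathcal P(d\mathbf v)\prod_iP_{\mathbf v,S_i}$ to $\mathcal Q(d\mathbf v)\prod_iQ_{\mathbf v,S_i}$, at a cost of $H+\sum_iJ_i$. By joint convexity of $I$, with probability at least $1-\delta/4$, all $\mathcal Q$ satisfy

$$(M-1)\,I\big(\hat{er}(\mathcal Q),\widetilde{er}(\mathcal Q)\big)\le H+\sum_iJ_i+\log\frac{4M^2\Gamma}\delta.$$

Thus $\widetilde{er}(\mathcal Q)\le V$. Combine this with (9) and with the second bound in (6), applied to the tasks as in B.5. ∎

### B.7 Proof of Theorem 3

In both constructions, the environment consists of one task distribution and $\mathcal P=\mathcal Q$ is a point mass. The inputs form a finite set, which we identify with standard basis vectors. Each input is its own anchor. The embedding is therefore linear and the coding is exact.

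**Part (i).** Class $k$ is uniform on the inputs $(l,k)$, $l=1,\dots,d$. Embed $(l,k)$ as $\varepsilon N\sigma e_l\in\mathbb R^d$, and put $\theta=\Psi^{-1}(p)+\varepsilon$. The classifier $h_{\mathbf w}$ errs on $(l,k)$ exactly when $\mathbf w[k]_l<\sigma\theta$.

The coordinates of the prior are independent. An input seen once has error probability $\Psi(\theta-\varepsilon)=p$, and an unseen input has error probability $\Psi(\theta)$.

For each input seen exactly once, the base learner multiplies the density of its coordinate by $q/p$ below $\sigma\theta$ and by $(1-q)/(1-p)$ above. This changes its error probability to $q$, at a cost of $\mathrm{kl}(q\|p)$. All other coordinates are left unchanged.

With probability at least $1-nKN^2/d$, no sample contains a repeated input. On that event, $\hat{er}=q$ and $J_i=m\,\mathrm{kl}(q\|p)$ for all $i$. The unseen inputs alone give $er\ge(1-N/d)\Psi(\theta)$. Taking $d$ large proves the claim.

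**Part (ii).** The upper bound follows from Theorem 1 and (3). For the lower bound, let $d=1$, fix $\eta>0$, and put

$$\varepsilon=\frac B{N\sigma},\qquad\theta=\frac{\log(1/\rho)+\eta}\varepsilon.$$

Each class has one common input, which has embedding zero and is always classified correctly. Class 1 also has a rare input, with conditional probability $N^{-2}$ and embedding $B$. The rare input is misclassified exactly on the event $E=\{\mathbf w[1]<-\sigma\theta\}$.

Let $Y\sim\mathrm{Bin}(N,N^{-2})$ count its occurrences. The prior probability of $E$ is $\pi_Y$, where $\pi_y=\Psi(-\theta-\varepsilon y)$. Moreover,

$$F:=m(\rho aL_D-c\hat L_S)=\mathbf 1_E\,(\rho a/N-cY).$$

Let the base learner output $dQ\propto e^FdP$. Suppose that a constant $\mathrm{Rem}$ can replace the localization remainder. Let $n\to\infty$ with $\delta$ fixed, and then let $c_1\to0$. The law of large numbers gives

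$$\rho am\,\mathrm{Rem}\ge\mathbb E_S\big[\mathbb E_QF-KL(Q\|P)\big]=\mathbb E_S\log\mathbb E_Pe^F.$$

If $Y=0$, Jensen's inequality gives $\log\mathbb E_Pe^F\ge\rho a\pi_0/N$. If $Y\ge1$, then $\pi_Y\le\pi_1$ and $1-e^{-cY}\le\min\{1,aY\}$, so

$$\log\mathbb E_Pe^F\ge\log\big(1-\pi_1(1-e^{-cY})\big)\ge-\frac{aY\pi_1}{1-\pi_1}.$$

We also have $\Pr\{Y=0\}\ge1-1/N$, $\mathbb EY=1/N$, and

$$\pi_1=\int_\theta^\infty\psi(z+\varepsilon)\,dz\le e^{-\varepsilon\theta}\pi_0=\rho e^{-\eta}\pi_0.$$

Combining these estimates with $m=KN$,

$$\mathrm{Rem}_N^*\ge\frac{\Psi(-\theta)}{KN^2}\Big(1-\frac1N-\frac{e^{-\eta}}{1-\pi_1}\Big).$$

As $N\to\infty$, the bracket tends to $1-e^{-\eta}>0$, and $\log\Psi(-\theta)\sim-\theta^2/2$. Hence

$$\liminf_{N\to\infty}\frac{\log\mathrm{Rem}_N^*}{N^2}\ge-\frac{\sigma^2(\log(1/\rho)+\eta)^2}{2B^2}.$$

Letting $\eta\to0$ proves (ii).

Finally, for the Gaussian posterior $Q=P$, the same instance gives

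$$\rho am\,\mathrm{Rem}\ge\frac{(1-1/N)\rho a\pi_0-c\pi_1}N.$$

Choosing $\theta=(\log\frac c{\rho a}+\eta)/\varepsilon$ then yields $\mathrm{Rem}\ge e^{-O(N^2)}$, as stated in Section 4. ∎
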